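# The Regression Complexity of Debiased Machine Learning for Conformal Prediction of Counterfactual Outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

Prediction intervals for counterfactual outcomes are calibrated by estimating a quantile of a conformity score. Doubly robust estimators of this quantile call for outcome regressions at every candidate threshold, and a common shortcut is to fit them once, at a preliminary estimate. We determine how much robustness this shortcut loses and how much each further fit recovers. With weights of accuracy $\varepsilon$ and $T$ fits, the minimax coverage error is of order $n^{-1/2}+R_n+\varepsilon^{N_T}$, where $R_n$ is the usual product remainder. The exponent $N_T$ obeys a generalized Fibonacci recursion determined by the smoothness of the score distribution, and ranges from $T+1$ to $2^T$. An interpolation algorithm attains this rate without knowing the smoothness or the nuisance errors. The lower bound covers all adaptive randomized procedures, even with exact regressions of arbitrary bounded functions of the score. It follows that the $n^{-1/4}$ weight accuracy required by localized debiased machine learning is necessary, and that no bounded number of fits is uniformly doubly robust. The results cover runtime confounding, covariate shift and quantiles of potential outcomes.

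## 1. Introduction

A system that recommends treatments should also report how uncertain the outcome of each treatment is. Conformal prediction does this by thresholding a conformity score (Tibshirani et al., 2019; Lei and Candès, 2021). In observational data, the threshold must account for confounding and for differences between the source and target populations. Barnatchez et al. (2026) make both adjustments under *runtime confounding*, where some confounders are recorded only in the source population (Coston et al., 2020).

Their method uses debiased machine learning (DML), whose bias is a product of errors in the weights and in the outcome regressions. Accurate regressions should therefore compensate for poor weights. However, the regressions depend on the unknown threshold. Following the localized DML of Kallus et al. (2024), the method fits them only at a preliminary threshold. That threshold is computed from the weights, so poor weights send the regressions to the wrong place. This raises the question of whether any method can be both cheap and doubly robust.

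**Contributions.** We find the minimax coverage error for every fixed number of fits and every smoothness order $s\ge1$, and give an algorithm that attains it. One fit yields root-$n$ coverage error only if the weights converge at rate $n^{-1/4}$. If the score has a Lipschitz conditional density, two fits lower this requirement to exactly $n^{-1/8}$, and three to $n^{-1/14}$. With misspecified weights, the number of fits must grow like $\log\log n$, and we identify the leading constant. For threshold regressions without any smoothness, the number needed is bounded, doubly logarithmic or logarithmic in $n$, according as the weights converge faster than, at, or slower than $n^{-1/4}$.

**Related work.** Yang et al. (2024) developed doubly robust calibration under covariate shift. For quantile treatment effects, Belloni et al. (2017) estimate a continuum of regressions. Kallus et al. (2024), the closest work to ours, show that one regression suffices given a good initial estimate. Gao et al. (2025) and Barnatchez et al. (2026) apply this to conformal prediction. Zhang et al. (2026) relax rate conditions by higher-order corrections, which require a basis that approximates the nuisance errors. We know of no earlier lower bound on the number of regressions.

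We work in the structure-agnostic framework of Balakrishnan et al. (2023), in which Jin and Syrgkanis (2024) proved product remainders optimal for average effects. Hiding structure in many small covariate cells goes back to Robins and Ritov (1997). Rotation invariance is a familiar tool against adaptive queries (Simchowitz et al., 2018).

Our algorithm is a form of interpolatory root finding, whose Fibonacci-type orders of convergence are classical (Traub, 1964). Optimality results for root finding include Brent et al. (1973), Sikorski (1982) and Novak et al. (1995). They do not apply directly here, because a regression returns a whole function that can then be combined with the data.

## 2. Problem Setting and Background

We observe $n$ independent copies of $O=(S,V,SU,SA,SY)$. Source units ($S=1$) have covariates $X=(V,U)$, treatment $A$ and outcome $Y$. Target units reveal only $V$.

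Fix a treatment level $a$, a level $\alpha\in(0,1)$ and a score $R_a(y,v)\in[0,1]$ trained on separate data. Write $R=R_a(Y(a),V)$ and
$$F(r)=\mathbb P(R\le r\mid S=0).$$
Given the data, the set $\{y:R_a(y,V)\le\hat r\}$ has target coverage $F(\hat r)$.

Let $g(X)=\mathbb P(A=a\mid X,S=1)$, $\kappa(V)=\mathbb P(S=1\mid V)$ and $\pi_0=\mathbb P(S=0)$. A *label* is a measurable function $h:[0,1]\to[-1,1]$. Its regressions are
$$q_h(X)=\mathbb E[h(R)\mid X,A=a,S=1],\qquad m_h(V)=\mathbb E[q_h(X)\mid V,S=1].$$
For the *threshold label* $h=\mathbb I_{[0,r]}$ we write $q(r,X)$ and $m(r,V)$.

A *fit* submits a label to a learner and receives functions $\hat q_h$ and $\hat m_h$. A *$T$-fit procedure* receives the sample and estimates $\hat g,\hat\kappa$, requests $T$ fits in sequence, and reports $\hat r\in[0,1]$. It may randomize. Between fits it may perform any measurable computation on the data and on the functions received.

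**Objective:** We seek the smallest worst-case value of $\mathbb E|F(\hat r)-(1-\alpha)|$ over $T$-fit procedures.

### 2.1 Assumptions

Fix $L\ge4$ and $\varepsilon_g,\varepsilon_\kappa,\varepsilon_q,\varepsilon_m\in[0,1]$. Let $\|\cdot\|$ be the $L_2$ norm in the source population.

**A1 (Identification).** $Y=Y(a)$ when $A=a$, $Y(a)\perp A\mid X,S=1$, and $Y(a)\perp S\mid V$. The functions $g,\kappa$ take values in $[1/L,1-1/L]$, and the target law of $R$ has no atoms.

**A2 (Weights).** The functions $\hat g,\hat\kappa$ take values in $[1/L,1-1/L]$, with $\|\hat g-g\|\le\varepsilon_g$ and $\|\hat\kappa-\kappa\|\le\varepsilon_\kappa$.

**A3 (Fits).** For every label, $\hat q_h,\hat m_h$ take values in $[-1,1]$, with $\|\hat q_h-q_h\|\le\varepsilon_q$ and $\|\hat m_h-m_h\|\le\varepsilon_m$.

The learners use separate training data, on which we condition. Put
$$\varepsilon=\max(\varepsilon_g,\varepsilon_\kappa),\qquad R_n=\varepsilon_g\varepsilon_q+\varepsilon_\kappa\varepsilon_m .$$

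For $s\ge1$, let $k=\lceil s\rceil$, $\omega_1=\dots=\omega_{k-1}=1$ and $\omega_k=s-k+1$. The Hölder norm $\|f\|_s$ on $[0,1]$ is the largest of $\sup|f|,\dots,\sup|f^{(k-1)}|$ and the $\omega_k$-Hölder constant of $f^{(k-1)}$.

**A4 (Smoothness in the threshold).** $\|q(\cdot,x)\|_s\le L$ for all $x$, and $F'\ge1/L$ almost everywhere.

The case $s=1$ is a bounded conditional density, and $s=2$ a Lipschitz one. No smoothness in the covariates is assumed.

Let $\mathcal E_s(T)$ be the minimax error over all laws, weights and learners satisfying A1–A4. Let $\mathcal E_0(T)$ be the minimax error when A4 is dropped and only threshold labels are allowed. Positive constants $c,C$ depend only on $\alpha,L,s$.

## 3. Methods

### 3.1 Identification

Let $\hat o=(1-\hat\kappa)/\hat\kappa$ and $\hat w=S\,\mathbb I(A=a)\hat o/\hat g$. Weighting alone estimates
$$F_w(r)=\mathbb E[\hat w\,\mathbb I(R\le r)]/\pi_0 .$$
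Its bias is described by $b=F-F_w$. The augmentation term in the influence curve of Barnatchez et al. (2026) is
$$\Gamma(q,m)=(1-S)m+S\hat o\,(q-m)-\hat wq .$$

**Proposition 1.** *Under A1–A3:*

1. *$b(r)=\mathbb E\,\Gamma(q(r,\cdot),m(r,\cdot))/\pi_0$, and substituting the fitted regressions changes the right side by at most $CR_n$.*
2. *$|b(r)|\le C\varepsilon$ and $|b(r)-b(r')|\le C\varepsilon|F(r)-F(r')|^{1/2}$.*
3. *If A4 also holds, then $\|b\|_s\le C\varepsilon$.*

Thus the whole curve $F_w$ can be estimated without any fit, and each threshold fit supplies one value of the small function $b$.

### 3.2 Debiased Machine Learning Estimation

To *solve* an equation in $r$ will mean to minimize the absolute difference of its sides over $[0,1]$, to within $1/n$. Put $\alpha_0=\min(\alpha,1-\alpha)$ and $\mu=\alpha_0/(100L)$.

> **Algorithm 1: Interpolated debiased calibration**
>
> **Input:** The sample, $\hat g$, $\hat\kappa$, and a number of fits $T$.
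>
> **Output:** The threshold $\hat r=r_T$.
>
> 1. Split the sample evenly into folds $0,\dots,T$, with empirical means $\mathbb P_{n,0},\dots,\mathbb P_{n,T}$.
> 2. Set $\hat\pi_0=\max\{\mathbb P_{n,0}(1-S),1/L\}$ and $\hat F_w(r)=\mathbb P_{n,0}[\hat w\,\mathbb I(R\le r)]/\hat\pi_0$. Let $r_0$ solve $\hat F_w(r)=1-\alpha$. Then repeat steps 3–5 for $t=0,\dots,T-1$.
> 3. Fit at threshold $r_t$ and compute $\hat b_t=\mathbb P_{n,t+1}\Gamma(\hat q(r_t,\cdot),\hat m(r_t,\cdot))/\hat\pi_0$.
> 4. Let $P_t$ be the Lagrange polynomial through $(r_i,\hat b_i)_{i\le t}$, or the constant $\hat b_t$ if two nodes coincide. Let $\tilde b_t(r)$ be $P_t(r)$ clipped to the interval $\hat b_t\pm\mu|r-r_t|$.
> 5. Let $r_{t+1}$ solve $\hat F_w(r)+\tilde b_t(r)=1-\alpha$.

Apart from the arrangement of folds, $T=0$ is the weighted method and $T=1$ is localized DML.

### 3.3 The Limitation of a Single Fit

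Let $V=\pm1$ be uniform in the source and equal $1$ with probability $3/4$ in the target. Take $\pi_0=g=\hat g=\hat\kappa=1/2$, exact fits, and $q(r,x)=r+v\,r(1-r)/2$. Then $R_n=0$, $F_w(r)=r$ and $b(r)=r(1-r)/4$.

At $\alpha=0.1$, the iterates converge as $n\to\infty$ to $r_0=0.9$ and $r_1=0.8775$. Since $F(0.8775)\approx0.9044$, the coverage error does not vanish.

Theorem 4 of Barnatchez et al. (2026) states the rate $n^{-1/2}+R_n$ for their single-fit algorithm, and so needs an additional term. Its proof evaluates the regressions at the final threshold, while the algorithm fits them at the preliminary one. We show next that no other single-fit method avoids such a term.

## 4. Coverage Properties

Define $N_t=0$ for $t<0$ and
$$N_t=1+\sum_{i=1}^k\omega_iN_{t-i}\qquad(t\ge0).$$

**Theorem 2.** *Under A1–A4, Algorithm 1 satisfies*
$$\mathbb E|F(r_T)-(1-\alpha)|\le C\left\{\frac{T+1}{\sqrt n}+R_n+(C\varepsilon)^{N_T}\right\}.$$

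Our main result is that the exponent cannot be improved.

**Theorem 3.** *For every $s\ge1$, $T\ge0$ and $n\ge1$, and even if $\varepsilon_q=\varepsilon_m=0$,*
$$\mathcal E_s(T)\ge\left\{\frac{\varepsilon}{(T+2)^{C(T+1)}}\right\}^{N_T}.\tag{1}$$
*If $\varepsilon_m\ge\varepsilon_g\varepsilon_q$, then also $\mathcal E_s(T)\ge c(n^{-1/2}+R_n)$. In that case, for each fixed $T$,*
$$\mathcal E_s(T)\asymp n^{-1/2}+R_n+\varepsilon^{N_T}.$$

The condition on $\varepsilon_m$ excludes a learner whose estimate of $m$ alone already beats the product $\varepsilon_g\varepsilon_q$. It is not needed for (1).

The proof of (1) uses only one of the two shifts at a time. The bound therefore holds under covariate shift alone. It also holds for estimating a quantile of $Y(a)$ under confounding alone, since coverage error and quantile error are equivalent under A4.

Without smoothness, the exponent saturates at two.

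**Theorem 4.** *For every $T\ge0$ and $n\ge1$,*
$$c^{T+1}\varepsilon^{2-2^{-T}}\le\mathcal E_0(T)\le C\left\{\frac{T+1}{\sqrt n}+R_n+\min\big(\varepsilon^{2-2^{-T}},\,2^{-T}\big)\right\}.$$

| Number of fits $T$ | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| No smoothness, threshold labels | 1 | 3/2 | 7/4 | 15/8 | 31/16 | 63/32 |
| $s=1$ | 1 | 2 | 3 | 4 | 5 | 6 |
| $s=2$ | 1 | 2 | 4 | 7 | 12 | 20 |
| $s\ge5$ | 1 | 2 | 4 | 8 | 16 | 32 |

*Table 1: The optimal exponent of the weight error $\varepsilon$.*

For $s>1$, let $\lambda_s\in(1,2)$ solve $\sum_i\omega_i\lambda^{-i}=1$. For example, $\lambda_2$ is the golden ratio. Let $T_n$ be the least number of fits for which the minimax error is at most $n^{-1/2}(\log n)^2$.

**Corollary 5.** *Suppose $R_n=O(n^{-1/2})$ and $\varepsilon\asymp n^{-\beta}$ with $\beta\ge0$.*

1. *Under A4, a fixed number $T$ of fits attains error $O(n^{-1/2})$ if and only if $\beta N_T\ge1/2$. For one fit this means $\beta\ge1/4$, whatever the smoothness.*
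2. *Under A4 with $\beta=0$, no bounded number of fits gives uniformly vanishing error. If $s>1$, then $T_n\sim\log\log n/\log\lambda_s$.*
3. *Without A4, and with threshold labels, $T_n$ is bounded if $\beta>1/4$, $T_n\sim\log_2\log n$ if $\beta=1/4$, and $T_n\asymp\log n$ if $\beta<1/4$.*

## 5. Discussion

Double robustness for a quantile has an unavoidable cost in regressions, but the cost is small. For smooth score distributions, each added fit multiplies the exponent of the weight error by about $\lambda_s$. A few sequential fits can therefore replace a fine grid of thresholds.

Our lower bounds count scalar regressions of functions of the score. They do not constrain a learner that returns the entire conditional distribution, which is the task localization is meant to avoid. They are also worst-case statements, and known structure in the covariates can help. We have not optimized constants or studied the algorithm numerically.

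Three questions remain open: the growth of $T_n$ when $s=1$ and $\beta=0$, the value of general labels without smoothness, and the corresponding theory for vector parameters.

## Appendix A. Proofs

### A.1 Lemmas

**Lemma 6.** *Let $\|b\|_s\le\Lambda$ and $x,r_0,\dots,r_t\in[0,1]$. Suppose the distances $x_i=|x-r_i|$ are positive and $x_{i+1}\le x_i/6$ for $0\le i<t$. Set $x_i=1$ for $i<0$. If $P$ has degree at most $t$ and $|P(r_i)-b(r_i)|\le\nu$ for all $i$, then*
$$|P(x)-b(x)|\le C\nu+C\Lambda\Pi,\qquad \Pi=\prod_{i=1}^kx_{t+1-i}^{\omega_i}.$$

*Proof.* We have $|r_i-r_j|\ge(1-6^{-|i-j|})\max(x_i,x_j)$. The Lagrange basis therefore satisfies
$$|l_i(x)|\le C\prod_{j>i}x_j/x_i\le C6^{-(t-i)}.$$
Errors in the values contribute at most $C\nu$, so we may suppose that $P$ interpolates $b$ exactly. If $t+1<k$, the usual remainder formula gives the claim.

Otherwise put $j_0=t-k+1$ and let $p$ interpolate $b$ at $r_{j_0},\dots,r_t$. In terms of divided differences,
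$$b(y)-p(y)=\big(b[y,r_{j_0+1},\dots,r_t]-b[r_{j_0},\dots,r_t]\big)\prod_{j>j_0}(y-r_j).$$
By the Hermite–Genocchi formula, the first factor is at most $\Lambda|y-r_{j_0}|^{\omega_k}$ in absolute value. Hence $|(b-p)(x)|\le\Lambda\Pi$, and $|(b-p)(r_i)|\le\Lambda(2x_i)^s$ for $i<j_0$.

Finally, $P=p+\sum_{i<j_0}(b-p)(r_i)\,l_i$, and for $i<j_0$,
$$x_i^s|l_i(x)|\le C6^{-(j_0-1-i)}(x_{j_0}/x_i)^{1-\omega_k}\,\Pi .$$
Summing over $i$ proves the lemma. ∎

The next lemma limits how fast a growing subspace can approach a point on a curve. It is what allows us to treat arbitrary labels.

Let $\gamma(u)=(\cos lu,\sin lu)_{l=1}^K\in\mathbb R^{2K}$. For a subspace $E$, let $\mathsf p$ be the orthogonal projection onto $E^\perp$, and set
$$\Omega_{E,i}(u)=\mathsf p\gamma(u)\wedge\mathsf p\gamma'(u)\wedge\dots\wedge\mathsf p\gamma^{(i)}(u).$$
For $i<K$, this is a vector-valued trigonometric polynomial of degree at most $K^2$.

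**Lemma 7.** *Let $j<K$ and $\{0\}=E_0\subseteq\dots\subseteq E_j$, with dimensions increasing by at most one at each step. Fix $u$ and $\delta_1,\dots,\delta_j>0$. Suppose that*
$$\delta_t|\Omega'_{E,i}(u)|\le|\Omega_{E,i}(u)|\tag{2}$$
*whenever $1\le t\le j$, $E\in\{E_{t-1},E_t\}$ and $0\le i\le j-t$. Then*
$$\operatorname{dist}(\gamma(u),E_j)\ge\frac12\prod_{t=1}^j\frac{\delta_t}2 .$$

*Proof.* All derivatives are evaluated at $u$. Let $W_{t,i}=E_t+\operatorname{span}(\gamma,\dots,\gamma^{(i-1)})$ and $D_{t,i}=\operatorname{dist}(\gamma^{(i)},W_{t,i})$.

First, $D_{0,i}\ge1/2$ for $i<K$. To see this, identify $\mathbb R^{2K}$ with $\mathbb C^K$. The residual of $\gamma^{(i)}$ has coordinates of modulus $|p(l\sqrt{-1})|$ for some monic $p$ of degree $i$. The $i$th difference of $l\mapsto p(l\sqrt{-1})$ has modulus $i!$. So some coordinate has modulus at least $i!/2^i\ge1/2$.

We now show, by induction on $t$ and then on $i\le j-t$, that
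$$D_{t,i}\ge\tfrac12\delta_tD_{t-1,i+1}>0.\tag{3}$$
For $t'\in\{t-1,t\}$,
$$|\Omega_{E_{t'},i}|=\prod_{l\le i}D_{t',l},\qquad|\Omega'_{E_{t'},i}|=\operatorname{dist}(\gamma^{(i+1)},W_{t',i})\prod_{l<i}D_{t',l}.$$
The common factors are positive by induction. So (2) gives $\delta_t\operatorname{dist}(\gamma^{(i+1)},W_{t',i})\le D_{t',i}$.

Let $x,y$ be the components of $\gamma^{(i)}$ and $\delta_t\gamma^{(i+1)}$ orthogonal to $W_{t-1,i}$. Let $x_1,y_1$ be their components orthogonal to $W_{t,i}$. Then $|x|,|y|\le D_{t-1,i}$ and $|x_1|,|y_1|\le D_{t,i}$.

The vectors $x-x_1$ and $y-y_1$ are parallel, so $x\wedge y=x_1\wedge y+(x-x_1)\wedge y_1$. Therefore
$$\delta_tD_{t-1,i}D_{t-1,i+1}=|x\wedge y|\le2D_{t,i}D_{t-1,i},$$
which is (3). Iterating from $D_{j,0}$ down to $D_{0,j}$ proves the lemma. ∎

**Lemma 8.** *Let $u$ be a random variable and $G$ an event such that $\mathbb P\{G,\ \operatorname{dist}(u,z+2\pi\mathbb Z)\le\zeta\}\le B\zeta$ for all $z\in\mathbb R$ and $\zeta>0$. Then every real vector-valued trigonometric polynomial $\Omega$ of degree at most $N$ satisfies*
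$$\mathbb P\{G,\ \delta|\Omega'(u)|>|\Omega(u)|\}\le4\pi N^2B\delta .$$

*Proof.* A nonconstant real trigonometric polynomial $p$ of degree at most $N$ is a constant times a product of at most $2N$ factors $\sin((u-z_l)/2)$, with $z_l\in\mathbb C$. Since $|\cot z|\le1/|\sin\operatorname{Re}z|$, we have $|p'(u)/p(u)|\le\pi N/\zeta$ whenever $u$ is at distance at least $\zeta$ from every $\operatorname{Re}z_l+2\pi\mathbb Z$. Taking $\zeta=\pi N\delta$ gives the bound $2\pi N^2B\delta$ in the scalar case.

Apply this to $p=\langle\xi,\Omega\rangle$, with $\xi$ an independent standard Gaussian vector. If $|x|>|y|$, then $|\langle\xi,x\rangle|>|\langle\xi,y\rangle|$ with probability at least $1/2$, because $\langle\xi,x-y\rangle$ and $\langle\xi,x+y\rangle$ are positively correlated. This costs a factor of two. ∎

### A.2 Proof of Proposition 1

By A1, $\pi_0F(r)=\mathbb E[(1-S)m(r,V)]$. Also, $\mathbb E[S\hat o(q-m)]=0$ and $\mathbb E[\hat wq(r,X)]=\pi_0F_w(r)$. This gives the formula for $b$.

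For any bounded $q_1(X)$ and $m_1(V)$, conditioning gives
$$\mathbb E\,\Gamma(q_1,m_1)=\mathbb E[(1-\kappa/\hat\kappa)m_1]+\mathbb E[S\hat o(1-g/\hat g)q_1].\tag{4}$$
By Cauchy–Schwarz and overlap, this is at most $C(\varepsilon_\kappa\|m_1\|+\varepsilon_g\|q_1\|)$ in absolute value. Linearity gives part 1 and the bound on $|b|$.

For $r'<r$, the increments of $q$ lie in $[0,1]$, so
$$\|m(r,\cdot)-m(r',\cdot)\|^2\le\|q(r,\cdot)-q(r',\cdot)\|^2\le\mathbb E[m(r,V)-m(r',V)\mid S=1]\le C\{F(r)-F(r')\}.$$
This completes part 2. Under A4, averaging gives $\|m(\cdot,v)\|_s\le L$, and part 3 follows from (4). ∎

### A.3 Proof of Theorem 2

We may assume $n\ge T+1$. Put
$$\nu=n^{-1}+\sup|\hat F_w-F_w|+\max_t|\hat b_t-b(r_t)|.$$
Half-lines form a VC class and the weights are bounded, so the second term has mean at most $C\sqrt{(T+1)/n}$.

Fold $t+1$ is independent of $r_t$. Hence $\hat b_t-b(r_t)$ is a bias of at most $CR_n$ plus a term with second moment at most $C(T+1)/n$. Bounding the maximum by a root sum of squares gives
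$$\mathbb E\nu\le C\{(T+1)n^{-1/2}+R_n\}.$$

Suppose $f$ is continuous with $\sup|f|<\alpha_0$, and $r$ solves $\hat F_w+b+f=1-\alpha$. The function $F+f$ attains $1-\alpha$, so
$$|F(r)-(1-\alpha)|\le2\nu+|f(r)|.\tag{5}$$

The error is at most one. By Proposition 1, we may therefore assume $\nu\le\mu$ and $\|b\|_1\le\mu$. Let $\Lambda=\|b\|_s$ and $F(r^*)=1-\alpha$. Put $e_t=|r_t-r^*|$, with $e_t=1$ for $t<0$.

Clipping gives $|\tilde b_t(r)-b(r)|\le\nu+2\mu|r-r_t|$. By (5) and A4,
$$e_{t+1}\le3L\nu+(e_t+e_{t+1})/100,$$
and hence $e_{t+1}\le\max(e_t/8,\,8L\nu)$.

Suppose $e_T>C_1\nu$ for a large constant $C_1\ge8L$. Backward induction shows that $C_1\nu<e_{t+1}\le e_t/8$ for all $0\le t<T$.

Take $x=r_{t+1}$. For $i\le t$, the distance $|x-r_i|$ lies between $7e_i/8$ and $9e_i/8$, so Lemma 6 applies. The clipping interval contains $b(x)+\hat b_t-b(r_t)$, so clipping adds at most $2\nu$ to the error of $P_t(x)$. Using (5), and absorbing the multiples of $\nu$ by the choice of $C_1$, we obtain
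$$e_{t+1}\le\min\Big(e_t/8,\ C\Lambda\prod_{i=1}^ke_{t+1-i}^{\omega_i}\Big).\tag{6}$$

Likewise, (5) with $f=-b$ gives $e_0\le C\varepsilon$. Since $\Lambda\le C\varepsilon$, induction yields $e_T\le(C\varepsilon)^{N_T}$. In all cases, then, $e_T\le C_1\nu+(C\varepsilon)^{N_T}$. As $F$ is $L$-Lipschitz, taking expectations completes the proof. ∎

### A.4 Proof of Theorem 3

We construct a random law under which each fit reveals one linear measurement of a hidden vector, and the sample reveals nothing further. We then bound what adaptive linear measurements can achieve. For (1), we may assume $\varepsilon>0$.

**Step 1: Two designs.** Let $f$ be a density on $[0,1]$ with $|f-1|\le1/4$. Let $q(\cdot,z)$ be continuous distribution functions on $[0,1]$. Set $\pi_0=\hat g=\hat\kappa=1/2$. Given a covariate $Z$, draw $R$ from $q(\cdot,Z)$, independently of $(S,A)$.

- *Population design.* Take $V=Z$, uniform in the source and with density $f$ in the target. Let $g=1/2$ and let $U$ be constant. Then $\kappa=1/(1+f)$ and $m_h=q_h$.
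- *Treatment design.* Take $V$ constant and $U=Z$, with density $f$ in both populations. Let $g=1/(2f)$. In the source, $Z$ is then uniform given $A=a$, and has density $2f-1$ otherwise. Here $m_h=\int h\,dF$.

In both designs A1 holds and $F(r)=\int q(r,z)f(z)\,dz$. One weight estimate is exact, and the other has error at most $\{\int(f-1)^2\}^{1/2}$. We use the design corresponding to the larger of $\varepsilon_\kappa$ and $\varepsilon_g$.

Call a unit *unlabeled* if its observed covariate is drawn from $f$ or $2f-1$. These units have no observed score. All other observed covariates are uniform.

**Step 2: A random law.** Let $K=T+2$ and $d=2K(T+1)$. For $\bar\varepsilon\in(0,1)$ chosen below, put
$$\tau_t=\bar\varepsilon^{N_t},\qquad\ell_j=\tau_{j-k}.$$
Fix a smooth $\chi$, compactly supported in $(0,1)$, that equals one within distance $\alpha_0/2$ of $1-\alpha$. Define
$$\Phi(r)=c_1K^{-k-1}\chi(r)\big(\ell_j^s\,\gamma(r/\ell_j)\big)_{j=0}^T\in\mathbb R^d .$$
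Each coordinate of $\chi(r)\ell_j^s\gamma(r/\ell_j)$ has Hölder norm at most $CK^k$, and $\sqrt d\le2K$. For small $c_1$, independent of $\bar\varepsilon$, it follows that $\|\langle\sigma,\Phi\rangle\|_s\le\alpha_0/2\le1/4$ for every unit vector $\sigma$.

Divide $[0,1]$ into $n^2$ equal cells, and each cell into $2d$ equal subcells. Give cell $i$ an independent Haar orthogonal matrix $Q_i$. On its subcells, let $\sigma(z)$ run through the columns of $Q_i$ and their negatives. On every cell, $\sigma$ has mean zero and $\sigma\sigma^\top$ has mean $I/d$.

Draw $\theta$ independently and uniformly from the unit ball of $\mathbb R^d$, and set
$$q(r,z)=r+\langle\sigma(z),\Phi(r)\rangle,\qquad f(z)=1+\tfrac\varepsilon4\langle\theta,\sigma(z)\rangle .$$
With exact fits, every realization satisfies A1–A4. Moreover,
$$F(r)=r+\langle\theta,\Psi(r)\rangle,\qquad\Psi=\frac{\varepsilon}{4d}\Phi,\qquad|\Psi'|\le\tfrac14 .$$
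The root $r^*$ of $F=1-\alpha$ is within $\alpha_0/2$ of $1-\alpha$, so $\chi(r^*)=1$.

The cell indices of the observed covariates are independent and uniform, whatever $\theta$ and the $Q_i$ are. With probability at least $1/2$ they are distinct. We condition on this event from now on.

**Step 3: What the fits reveal.** For the $t$th label, put $\bar h_t=\int h_t\Phi'\,dr$ and $H_t=\operatorname{span}(\bar h_1,\dots,\bar h_t)$. Since
$$q_{h_t}(z)=\int h_t\,dr+\langle\sigma(z),\bar h_t\rangle,$$
the answer to the fit is determined by $h_t$, the vectors $Q_i^\top\bar h_t$ and the number $\langle\theta,\bar h_t\rangle$.

Let $\mathcal F_t$ be generated by the sample, the procedure's random seed, and these vectors and numbers for the first $t$ fits. Then $H_{t+1}$ is $\mathcal F_t$-measurable, and $\hat r$ is $\mathcal F_T$-measurable. We claim:

> Given $\mathcal F_t$, the vector $\theta$ is uniform on the slice of the ball determined by its projection on $H_t$.

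Let $\mathbb P_0$ be the law obtained by drawing the unlabeled covariates uniformly and changing nothing else. Under $\mathbb P_0$, given the sample and seed, $\theta$ and the $Q_i$ are independent. The vector $\theta$ is uniform on the ball, and $Q_i$ is Haar in every cell that holds an unlabeled unit.

Each fit reveals a function of each of these objects separately, and the function is determined by the past. By induction they remain independent given $\mathcal F_t$, each conditioned on its own measurements. This proves the claim under $\mathbb P_0$.

In a cell holding an unlabeled unit $Z_l$, the conditional law of $Q_i$ is invariant under left multiplication by the reflection that fixes $H_t$ and negates $H_t^\perp$. So $\mathbb E_0[\sigma(Z_l)\mid\mathcal F_t]$ lies in $H_t$. Now
$$\frac{d\mathbb P}{d\mathbb P_0}=\prod_{l\text{ unlabeled}}\{1+\eta\langle\theta,\sigma(Z_l)\rangle\},$$
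where $\eta$ is $\varepsilon/4$ or $\varepsilon/2$ according to the design. The cells are distinct, so
$$\mathbb E_0\Big[\frac{d\mathbb P}{d\mathbb P_0}\,\Big|\,\mathcal F_t,\theta\Big]=\prod_l\big\{1+\eta\langle\theta,\mathbb E_0[\sigma(Z_l)\mid\mathcal F_t]\rangle\big\}.$$
The right side is $\mathcal F_t$-measurable. Bayes' formula gives the claim under $\mathbb P$.

**Step 4: The root remains uncertain.** Define
$$G_t=\big\{|\theta|^2\le1-(4K)^{-2},\ \operatorname{dist}(\Psi(r^*),H_t)\ge\tau_t\big\}.$$
We show that for all $z\in\mathbb R$ and $\ell,\zeta>0$,
$$\mathbb P\{G_t,\ \operatorname{dist}(r^*/\ell,z+2\pi\mathbb Z)\le\zeta\mid\mathcal F_t\}\le\frac{CK\zeta}{\min(1,\tau_t/\ell)} .\tag{7}$$

Let $\bar r$ be the root obtained when $\theta$ is replaced by its projection on $H_t$. Let $v$ be the component of $\Psi(\bar r)$ orthogonal to $H_t$. Both are $\mathcal F_t$-measurable.

Since $F(\bar r)-(1-\alpha)=\langle\theta,v\rangle$, we have $|r^*-\bar r|\le4|v|/3$. The component of $\Psi(r^*)$ orthogonal to $H_t$ is therefore within $|v|/3$ of $v$. In particular, $G_t$ requires $|v|\ge3\tau_t/4$.

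Condition also on the component of $\theta$ orthogonal to $v$. By Step 3, $\xi=\langle\theta,v\rangle/|v|$ is uniform on some interval $[-\rho,\rho]$, and $G_t$ requires $\rho\ge1/(4K)$. Implicit differentiation gives
$$\Big|\frac{dr^*}{d\xi}\Big|=\frac{\langle v,\Psi(r^*)\rangle}{|v|\,F'(r^*)}\in\big[\,|v|/2,\ 2|v|\,\big].$$
Thus $r^*$ has density at most $1/(\rho|v|)$, on an interval of length at most $4\rho|v|$.

The set of values of $r^*$ in (7) has measure at most $2\zeta\ell$ in each period $2\pi\ell$. Its probability is therefore at most $2\zeta\{1+\ell/(\rho|v|)\}$, which proves (7).

**Step 5: Induction over the fits.** Let $E^j_t$ be the projection of $H_t$ onto block $j$ of $\mathbb R^d=(\mathbb R^{2K})^{T+1}$. Put
$$\delta=c_2K^{-8},\qquad\delta_{j,t}=\delta\min(1,\tau_{t-1}/\ell_j).$$

Both $E^j_{t-1}$ and $E^j_t$ are $\mathcal F_{t-1}$-measurable. Take $E$ to be either of them, and take $i\le T$. By (7) and Lemma 8, applied conditionally on $\mathcal F_{t-1}$,
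$$\mathbb P\big\{G_{t-1},\ \delta_{j,t}|\Omega'_{E,i}(r^*/\ell_j)|>|\Omega_{E,i}(r^*/\ell_j)|\big\}\le CK^5\delta .$$
For $1\le t\le j\le T$ there are at most $2K^3$ such events. For small $c_2$, their union has probability at most $1/16$. Also,
$$\mathbb P\{|\theta|^2>1-(4K)^{-2}\}\le\frac d{32K^2}\le\frac1{16}.$$

Neither $c_1$ nor $c_2$ depends on $\bar\varepsilon$, so we may now choose
$$\bar\varepsilon=\frac{c_1K^{-k-1}\varepsilon}{8d}\Big(\frac\delta2\Big)^T .$$

Outside the exceptional events, we show that $G_0,\dots,G_T$ all hold. Suppose $G_t$ holds for all $t<j$. Then Lemma 7 applies in block $j$ at $u=r^*/\ell_j$, and gives
$$\operatorname{dist}(\Psi(r^*),H_j)\ge\bar\varepsilon\,\ell_j^s\prod_{t=0}^{j-1}\min(1,\tau_t/\ell_j)=\bar\varepsilon\prod_{i=1}^k\tau_{j-i}^{\omega_i}=\tau_j .$$
The first equality uses $\ell_j=\tau_{j-k}$ and the monotonicity of $\tau_t$. Hence $\mathbb P(G_T)\ge7/8$.

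Finally, apply (7) with $t=T$, $\ell=1$ and $z=\hat r$. With probability at least $3/4$, we have $|\hat r-r^*|\ge c\tau_T/K$. Since $F'\ge3/4$, the average error over the random law is at least $c\,\bar\varepsilon^{N_T}/K$. This proves (1).

**Step 6: The terms $n^{-1/2}$ and $R_n$.** These follow from standard two-point arguments. Let $\psi$ be a positive multiple of $\chi$ with $\|\psi\|_s\le1/4$. Let $\varsigma$ equal $1$ and $-1$ on the two halves of $[0,1]$. Let $\sigma$ be the random function of Step 2 with $d=1$.

- Take $g=\hat g=\kappa=\hat\kappa=1/2$ and $q=r+\varsigma(v)\psi(r)$, with exact fits. Give $V$ the density $1\pm cn^{-1/2}\varsigma$.
- Take the treatment design with $f=1\pm\varepsilon_g\sigma/4$ and $q=r+\varepsilon_q\sigma\psi$. Answer both regressions with the constant $\int h\,dr$. This satisfies A3 because $\varepsilon_m\ge\varepsilon_g\varepsilon_q$.
- Take the population design with $f=1\pm\varepsilon_\kappa\sigma/4$, but give $U$ the conditional density $1+\varepsilon_m\sigma(v)\varsigma(u)$ and let $q=r+\varsigma(u)\psi(r)$. Return the exact $q_h$, and $\hat m_h=\int h\,dr$.

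In each case the answers depend on neither the sign nor $\sigma$. The two laws of the sample are within total variation $1/2$. In the first case this follows from the Kullback–Leibler bound. In the other two, after averaging over $\sigma$, the laws agree on the event that the cells are distinct.

The targets are $F=r\pm\eta\psi$, where $\eta$ is of order $n^{-1/2}$, $\varepsilon_g\varepsilon_q$ and $\varepsilon_\kappa\varepsilon_m$ respectively. The two roots differ by at least $c\eta$, so Le Cam's bound gives error at least $c\eta$. ∎

### A.5 Proof of Theorem 4

**Upper bounds.** Run Algorithm 1 with $\mu=0$, and now put $e_t=|F(r_t)-(1-\alpha)|$. We may assume that $\nu$ and $\varepsilon$ are small. By (5) and Proposition 1, $e_0\le C(\nu+\varepsilon)$ and
$$e_{t+1}\le3\nu+C\varepsilon(e_t+e_{t+1})^{1/2}.$$
Hence $e_{t+1}\le C(\nu+\varepsilon^2+\varepsilon\sqrt{e_t})$. Induction gives $e_t\le C_2(\nu+\varepsilon^{2-2^{-t}})$ for a large constant $C_2$ independent of $t$.

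For the bound $2^{-T}$, let $r(u)=\inf\{r\in[0,1]:\hat F_w(r)\ge u\}$ for $u\in[0,\hat F_w(1)]$. Continuity of $F_w$ gives $|F_w(r(u))-u|\le\nu$. The increments of $F$ and $F_w$ agree up to constant factors, because the true and estimated weights do.

Bisect in $u$, fitting at $r_t=r(u_t)$ and using the sign of $\hat F_w(r_t)+\hat b_t-(1-\alpha)$. The final endpoints $u_-\le u_+$ satisfy
$$F(r(u_-))-C\nu\le1-\alpha\le F(r(u_+))+C\nu$$
and
$$F(r(u_+))-F(r(u_-))\le C(2^{-T}+\nu).$$
Either endpoint has the required error.

**Lower bound.** Assume $\varepsilon>0$. Put $y_t=\tfrac12\alpha_0\,16^{-t-1}\varepsilon^{2-2^{-t}}$, $\ell_0=\alpha_0/2$ and $\ell_{t+1}=y_t/2$. Then $y_t\le\ell_t/8$.

Draw independent fair signs $\xi_0,\dots,\xi_T$. Set $z_0=1-\alpha$, $z_{t+1}=z_t+\xi_ty_t$ and $I_t=[z_t-\ell_t,z_t+\ell_t]$. Let $\varphi$ equal one on $[-1/2,1/2]$, vanish outside $[-1,1]$, and be linear in between. Define
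$$F^\xi(r)=r-\sum_{t=0}^T\xi_ty_t\,\varphi\big((r-z_t)/\ell_t\big).$$

Each $I_{t+1}$ lies in the flat part of bump $t$. Consequently $F^\xi(z_{T+1})=1-\alpha$, the slope of $F^\xi$ is within $1/4$ of one, and
$$\int\{(F^\xi)'-1\}^2=\sum_t4y_t^2/\ell_t\le\varepsilon^2 .$$

Divide the score range into $B$ equal bins, with $B$ large, and let $F$ interpolate $F^\xi$ linearly at their endpoints. This preserves the last two bounds, and $\sup|F-F^\xi|\le1/B$.

Divide each of $n^2$ covariate cells into $B$ subcells, matched to the bins by an independent uniform permutation. On each subcell, let $R$ be uniform on the matched bin, and let $f$ equal the slope of $F$ on that bin. Step 1 of Section A.4, with exact fits, gives a law that satisfies A1–A3 and has target distribution $F$. As before, condition on distinct cells.

After the $t$th threshold fit, disclose the following:

- which subcells are matched below, to, or above the queried bin;
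- every $\xi_j$ for which $I_j$ meets that bin;
- the sign $\xi_{t-1}$.

This information determines $F$ on the queried bin, and both fitted functions.

Define $\mathbb P_0$ as in Step 3. Under $\mathbb P_0$, given the disclosures, the bin of an unlabeled unit either is a known queried bin or is uniform on a maximal run of unqueried bins. The conditional mean of $f(Z_l)$ is then the slope of $F$ between two points at which $F$ is known. So the conditional likelihood ratio does not depend on the undisclosed signs. These signs are therefore independent and fair under $\mathbb P$ as well.

For large $B$, a bin meets at most one of the two possible positions of $I_t$ given $\xi_0,\dots,\xi_{t-2}$. If only these signs are known before fit $t$, then with probability at least $1/2$ that fit discloses only $\xi_{t-1}$. Thus $\xi_T$ remains undisclosed with probability at least $2^{-T}$.

On this event, the root of $F^\xi$ is equally likely to be either of $z_T\pm y_T$. The expected error is therefore at least $2^{-T-1}\cdot\tfrac34y_T-1/B$. Letting $B\to\infty$ completes the proof. ∎

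### A.6 Proof of Corollary 5

Part 1 follows from Theorem 2 and (1). Part 3 follows by substituting $\varepsilon\asymp n^{-\beta}$ in Theorem 4. The first claim of part 2 holds because (1) does not depend on $n$.

Now let $s>1$ and $\beta=0$. The positive sequence $N_t+1/(s-1)$ satisfies the homogeneous recursion with coefficients $\omega_i$, so $N_t\asymp\lambda_s^t$. By (1), the required accuracy forces
$$C\lambda_s^T(T+1)\log(T+2)\ge\log n .$$
Hence $T_n\ge(1-o(1))\log\log n/\log\lambda_s$.

For the converse, $\varepsilon$ need not be small, so we add a preliminary stage. Fit at the thresholds $0,1/J,\dots,1$, each with its own fold. Let $\hat B$ be the Bernstein polynomial formed from the estimated values of $b$. Run Algorithm 1 with $\hat F_w+\hat B$ in place of $\hat F_w$, and $\hat b_t-\hat B(r_t)$ in place of $\hat b_t$. This replaces $b$ by $b-\hat B$. Include the errors of the preliminary estimates in $\nu$.

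Since $s>1$, Bernstein approximation converges in $C^1$ uniformly over $\|b\|_s\le C$. A constant $J$ therefore ensures $\|b-\hat B\|_1\le\mu$ and $\|b-\hat B\|_s\le C$ whenever $\nu\le c$. So either the error is at most $C\nu$, or (6) holds with a constant $\Lambda$.

In the second case, put $p_t=\log(1/e_t)-\log(C\Lambda)/(s-1)$. The first bound in (6) gives $p_t\ge1$ after a bounded number of steps. The second gives $p_{t+1}\ge\sum_i\omega_ip_{t+1-i}$. Hence $p_t\ge c\lambda_s^t$ from that point on.

Thus $\log\log n/\log\lambda_s+O(1)$ fits give expected error $O(n^{-1/2}\log\log n)$, which proves part 2. ∎
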